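\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\textit{\textbf{H}}}
\newcommand{\HS}{\textrm{HS}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{Sharp detection boundaries for testing independence of functional variables by a Hilbert-Schmidt independence criterion estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We test independence of two random variables with values in Hilbert spaces, from $n$ observations, against the joint distributions that are separated from every product distribution in quadratic Wasserstein distance. Only bounds on the fourth moments and on the covariance eigenvalues are assumed. When both eigenvalue bounds are equivalent to $aj^{-\beta}$, $\beta>1$, we show that the squared minimax separation is equivalent to $2D(\log n)$, where $D$ is the Gaussian distortion-rate function of this sequence. For the spectrum of Brownian motion, the separation is equivalent to $2/(\pi\sqrt{\log n})$. When the second bound is instead negligible with respect to the first, the squared separation is equivalent to $D(\frac32\log n)$. Both constants are attained by one test, based on an estimator of the Hilbert-Schmidt Independence Criterion with data-driven kernels, which uses neither permutations nor knowledge of the spectra. For proportional but unequal bounds, the exact constant is obtained only when the marginal distributions are known.

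\bigskip

\noindent\textbf{AMS subject classifications:} 62G10, 62C20, 46E22, 94A34.

\noindent\textbf{Key words:} Minimax testing; Hilbert-Schmidt independence criterion; Distortion-rate function; Wasserstein distance; Functional data analysis.

\section{Introduction}

\noindent When two curves are recorded on each individual of a sample, a first question is whether they are related at all. Several independence tests are available for such data, based on the angle covariance (Lai et al. (2021)) or on the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005). Manfoumbi Djonguet et al. (2022) inserted weights in the empirical HSIC so that it becomes asymptotically normal, at rate $\sqrt n$, under both hypotheses. This gives a test without permutations, whose power on functional data they examined by simulation. Other permutation-free versions are due to Shekhar et al. (2023) and Laumann et al. (2026). The usual radial kernels are characteristic on Hilbert spaces (Wynne and Duncan (2022), Ziegel et al. (2024)), which yields consistency against each fixed alternative. However, consistency does not say how much dependence can go unnoticed in $n$ pairs of curves, nor whether a given test is as powerful as possible. Minimax rates for independence testing are known under smoothness conditions on a joint density (Berrett et al. (2021), Albert et al. (2022)), but functional variables seldom have a density with respect to a known measure. Wasserstein measures of dependence need no density (e.g., Mordant and Segers (2022), Catalano and Lavenant (2025)). In that distance, Lei (2020) found the rates for estimating the distribution of a functional variable, and bounds for goodness-of-fit or two-sample testing on compact spaces were given by Do Ba et al. (2011) and, under privacy constraints, by Lee et al. (2026). For polynomially decreasing eigenvalues the rates are powers of $\log n$. A rate then does not distinguish a procedure that needs $n$ observations from one that needs $n^4$: this information is carried by the constant.

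In this paper we determine that constant for independence testing, which to our knowledge has not been done before. The alternatives are separated from the null hypothesis in quadratic Wasserstein distance, and are restricted only by bounds on fourth moments and covariance eigenvalues. We show that the detection boundary is given by Shannon's distortion-rate function. It is evaluated at rate $\log n$ for each variable when the two polynomial eigenvalue bounds are equivalent, and at rate $\frac32\log n$ for the rougher variable when one bound is negligible with respect to the other. One HSIC test attains the boundary in both cases. If the marginal distributions are known, we also obtain the constant for proportional bounds; if they are unknown, that case is left with a bounded gap. Finally, we show that an estimate of HSIC with error of order $n^{-1/2}$ is too coarse to reach the boundary, whatever kernels bounded by one are used.

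Our arguments borrow from two sources. The first is source coding: the water-filling formula of Kolmogorov (1956), its role in the quantization of Gaussian processes (Luschgy and Pag\`es (2004)), the robustness of codes designed for Gaussian sources (Sakrison (1968), Lapidoth (1997)), and the exponential tilting used in converse theorems (e.g., Kostina and Verd\'u (2012)). The second is independence testing in large contingency tables. The idea of hiding light atoms among heavy ones comes from Batu et al. (2001) and Valiant (2011). The reweighting of cells by an auxiliary sample, and the optimal sample size $N_1^{2/3}N_2^{1/3}$ for a table with $N_1\geq N_2$, are due to Diakonikolas and Kane (2016). What links the two here is a sharp lower bound on the distance from a random discrete distribution to all product distributions (Lemmas 2 to 4). Section 2 sets out the testing problem. Section 3 contains the estimator and the main results, which are illustrated in Section 4. The proofs are gathered in Section 5.

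\section{HSIC and distance to independence}

\noindent Let $X$ and $Y$ take values in real separable Hilbert spaces $\X$ and $\Y$, with joint distribution $P$ and marginal distributions $P_X$ and $P_Y$. From an i.i.d. sample $\{(X_i,Y_i)\}_{1\leq i\leq n}$ we test $\mathscr H_0:P=P_X\times P_Y$. For bounded measurable positive semidefinite kernels $K$ on $\X$ and $L$ on $\Y$, the HSIC is
\[
\HH=\Big\Vert \E\big(L(Y,\cdot)\otimes K(X,\cdot)\big)-\E L(Y,\cdot)\otimes \E K(X,\cdot)\Big\Vert_{\HS}^2 .
\]
To compare tests, we need a measure of dependence that refers to no kernel. We put
\[
\Delta^2(P)=\inf\ \E\big(\Vert X-X'\Vert^2+\Vert Y-Y'\Vert^2\big),
\]
where the infimum is over all $(X,Y,X',Y')$ such that $(X,Y)$ has distribution $P$ and $X'$ is independent of $Y'$. Thus $\Delta(P)$ is the smallest root mean square change of the curves that makes them independent, that is, the Wasserstein distance $W_2$ from $P$ to the null hypothesis. It vanishes only under $\mathscr H_0$, and the triangle inequality gives $\Delta(P)\leq W_2(P,P_X\times P_Y)\leq2\Delta(P)$. For a given $\kappa>0$, we consider the condition:

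\bigskip
\noindent$(\mathscr A_1):$ $\E\Vert X\Vert^4\leq\kappa$ and $\E\Vert Y\Vert^4\leq\kappa$.
\bigskip

\noindent Given nonincreasing sequences $\lambda=(\lambda_j)_{j\geq1}$ and $\mu=(\mu_j)_{j\geq1}$, let $\mathcal P$ be the set of distributions satisfying $(\mathscr A_1)$ and such that, for every $j$, the $j$th largest eigenvalues of the covariance operators of $X$ and $Y$ are at most $\lambda_j$ and $\mu_j$ respectively. The means and the eigenfunctions are not specified. Polynomial and exponential decays are covered by the following assumption:

\bigskip
\noindent$(\mathscr A_2):$ $\X$ and $\Y$ are infinite-dimensional, and there exist $C_0>0$ and $\beta_0>1$ such that $\lambda_j$ and $\mu_j$ belong to $[e^{-C_0j},C_0j^{-\beta_0}]$ for all $j$.
\bigskip

\noindent Fix $\alpha\in(0,1)$. The minimax risk and the detection boundary are
\[
\rho_n(\varepsilon)=\inf_\psi\Big\{\sup_{P\in\mathcal P,\,\Delta(P)=0}\E_P\psi+\sup_{P\in\mathcal P,\,\Delta(P)\geq\varepsilon}\E_P(1-\psi)\Big\},\qquad
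\varepsilon_n=\inf\{\varepsilon>0:\rho_n(\varepsilon)\leq\alpha\},
\]
where $\psi$ ranges over all randomized tests and an empty supremum is $0$. For known marginals, we restrict both suprema to the distributions having prescribed marginals, and let $\rho_n^0(\varepsilon)$ be the supremum of the resulting risk over the marginals allowed in $\mathcal P$. The corresponding boundary is denoted by $\varepsilon_n^0$; clearly $\varepsilon_n^0\leq\varepsilon_n$.

The Gaussian distortion-rate function of a summable nonnegative sequence $\lambda$ is
\begin{equation}\label{D}
D_\lambda(r)=\min\Big\{\sum_j\lambda_je^{-2r_j}\ :\ r_j\geq0,\ \sum_jr_j\leq r\Big\},\qquad r\geq0 .
\end{equation}
If $\lambda\neq0$, it is continuous, convex and strictly decreasing to $0$. For $r>0$, the minimum is attained at $r_j=\frac12\log_+(\lambda_j/\theta)$, where the water level $\theta>0$ is determined by the first of the relations
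\begin{equation}\label{water}
r=\frac12\sum_j\log_+(\lambda_j/\theta),\qquad D_\lambda(r)=\sum_j\min(\lambda_j,\theta).
\end{equation}
We write $D_X$ and $D_Y$ for the functions associated with the covariance eigenvalues of $X$ and $Y$; these variables need not be Gaussian. Since one of $r_1,\dots,r_k$ is at most $r/k$, we have $D_\lambda(r)\geq\lambda_ke^{-2r/k}$. Taking $k=\lceil\sqrt r\,\rceil$, we see that, under $(\mathscr A_2)$,
\begin{equation}\label{slow}
D_\lambda(r)\geq e^{-C_1\sqrt r}\quad\textrm{for }r\geq1,\qquad\textrm{with }C_1=2C_0+2 .
\end{equation}

\section{Estimation of HSIC and detection boundary}

\noindent Let $t=t_n$ be a sequence of positive numbers satisfying:

\bigskip
\noindent$(\mathscr A_3):$ $t_n/\sqrt{\log n}\rightarrow+\infty$ and $t_n/\log n\rightarrow0$.
\bigskip

\noindent An example is $t_n=(\log n)^{3/4}$. We take three disjoint parts of the sample, each of size $m=\lfloor n/3\rfloor$. The first defines cells, the second weights them, and the third estimates HSIC.

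Let $\overline X$ and $\widehat\Gamma$ be the empirical mean and covariance operator of the $X_i$ in the first part, and let $(\widehat\lambda_j,e_j)$ be the eigenelements of $\widehat\Gamma$. For an integer $r\geq1$, let $\theta$ be the water level of $\widehat\lambda$ at rate $r$. Put $\omega_j=1-\theta/\widehat\lambda_j$ if $\widehat\lambda_j>\theta$, $\omega_j=0$ otherwise, and $\overline\omega=\sum_j\omega_j$. We draw $\lceil e^{r+t}\rceil$ independent centered Gaussian vectors $G_i$ with covariance operator $\overline\omega^{\,-1}\sum_j\omega_j(1-\omega_j)^{-1}e_j\otimes e_j$, and form the finite set
\[
\mathcal C_r=\Big\{\overline X+(ke^{-t})^{1/2}\,G_i\ :\ k=0,1,\dots,\lfloor e^{2t}\rfloor,\ \ i=1,\dots,\lceil e^{r+t}\rceil\Big\}.
\]
If $\widehat\Gamma=0$, we take $\omega_j=0$ and $\mathcal C_r=\{\overline X\}$. Assigning each $x$ to its nearest point in $\mathcal C_r$, with ties broken in a fixed order, divides $\X$ into cells $S_1,\dots,S_{N_1}$, where $N_1\leq e^{r+4t}$ for large $n$. Let $\widehat p_i$ be the frequency of $S_i$ in the second part of the sample, and
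\begin{equation}\label{kernel}
K_r(x,x')=\sum_{i=1}^{N_1}w_i\,\mathbf 1_{S_i}(x)\mathbf 1_{S_i}(x'),\qquad w_i=\big(N_1^{-1}+\widehat p_i\big)^{-1}.
\end{equation}
For an integer $s\geq1$, the kernel $L_s$ on $\Y$ is built in the same way, with $N_2$ cells and weights $w_j'$. On the third part we compute the unbiased estimator of HSIC (Song et al. (2012))
\[
\widehat\HH_{r,s}=\frac1{(m)_2}\sum_{i,j}k_{ij}\ell_{ij}+\frac1{(m)_4}\sum_{i,j,p,q}k_{ij}\ell_{pq}-\frac2{(m)_3}\sum_{i,j,p}k_{ij}\ell_{ip},
\]
where $k_{ij}=K_r(X_i,X_j)$, $\ell_{ij}=L_s(Y_i,Y_j)$, $(m)_k=m!/(m-k)!$, and the sums are over distinct indices. Let $\mathcal R_n$ be the set of pairs of positive integers such that
\[
r+s+\max(r,s)\leq3\log n-18t .
\]
The test rejects $\mathscr H_0$ if $\widehat\HH_{r,s}>e^{-t}$ for some $(r,s)\in\mathcal R_n$. It does not depend on $\kappa$, $\lambda$ or $\mu$, and our first result puts no condition on the eigenvalues.

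\begin{thm}\label{thm1}
Assume that $(\mathscr A_3)$ holds, and let $\eta>0$. As $n\rightarrow+\infty$, the probability of rejection tends to $0$ uniformly over all product distributions on $\X\times\Y$. It tends to $1$ uniformly over the distributions that satisfy $(\mathscr A_1)$ and
\begin{equation}\label{sep}
\Delta^2(P)\geq(1+\eta)\min_{(r,s)\in\mathcal R_n}\big\{D_X(r)+D_Y(s)\big\}+e^{-t/5}.
\end{equation}
\end{thm}

\noindent In order to compare this test with all others, we put, for $R>0$,
\begin{align*}
V(R)&=\min\{D_\lambda(r)+D_\mu(s)\ :\ r,s\geq0,\ r+s\leq2R\},\\
\overline U(R)&=\min\{D_\lambda(r)+D_\mu(s)\ :\ r,s\geq0,\ r+s+\max(r,s)\leq3R\},\\
\underline U(R)&=\max\{V(R),\ D_\lambda(3R/2),\ D_\mu(3R/2)\}.
\end{align*}

\begin{thm}\label{thm2}
Assume that $(\mathscr A_2)$ holds. For all $\kappa>0$ and $\alpha,\eta\in(0,1)$, and for $n$ large enough,
\begin{align}
(1-\eta)\,V\big((1+\eta)\log n\big)&\leq(\varepsilon_n^0)^2\leq(1+\eta)\,V\big((1-\eta)\log n\big),\label{known}\\
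(1-\eta)\,\underline U\big((1+\eta)\log n\big)&\leq\ \ \varepsilon_n^2\ \ \leq(1+\eta)\,\overline U\big((1-\eta)\log n\big).\label{unknown}
\end{align}
The upper bound in (\ref{unknown}) is achieved by the test of Theorem \ref{thm1}.
\end{thm}

\noindent If $\mu=\lambda$, convexity gives $V=\underline U=\overline U=2D_\lambda$, whatever the shape of the spectrum. For polynomial spectra, the theorem yields exact constants, which depend neither on $\alpha$ nor on $\kappa$.

\begin{corl}\label{cor}
Assume that $(\mathscr A_2)$ holds and that $\lambda_j\sim aj^{-\beta}$, with $a>0$ and $\beta>1$. Put $c_\beta=\frac{\beta}{\beta-1}\big(\frac\beta2\big)^{\beta-1}$, and let $n\rightarrow+\infty$.

\smallskip
\noindent(i) If $\mu_j\sim\lambda_j$, then
\[
\varepsilon_n^2\sim(\varepsilon_n^0)^2\sim2a\,c_\beta\,(\log n)^{1-\beta}.
\]
(ii) If $\mu_j=o(\lambda_j)$, then
\[
\varepsilon_n^2\sim a\,c_\beta\big(\tfrac32\log n\big)^{1-\beta}\qquad\textrm{and}\qquad(\varepsilon_n^0)^2\sim a\,c_\beta\,(2\log n)^{1-\beta}.
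\]
(iii) If $\mu_j\sim bj^{-\beta}$ with $b>0$, then
\[
(\varepsilon_n^0)^2\sim\big(a^{1/\beta}+b^{1/\beta}\big)^\beta c_\beta\,(2\log n)^{1-\beta}\qquad\textrm{and}\qquad1\leq\frac{\varepsilon_n^2}{(\varepsilon_n^0)^2}\leq\Big(\frac43\Big)^{\beta-1}+o(1).
\]
\end{corl}

\noindent Since $\alpha$ is arbitrary, in cases (i) and (ii) the minimax risk at separation $c\,\varepsilon_n$ tends to $1$ if $c<1$ and to $0$ if $c>1$. We have not determined the constant of $\varepsilon_n$ in case (iii) when $a\neq b$.

The last result limits what a small value of HSIC can say about the distance to independence.

\begin{prop}\label{prop}
Assume that $(\mathscr A_2)$ holds, and let $\eta\in(0,1)$. There exists $h_0>0$ such that, for every $h\in(0,h_0)$ and all measurable positive semidefinite kernels $K$ and $L$ bounded by $1$, some $P\in\mathcal P$ satisfies
\[
\HH\leq h\qquad\textrm{and}\qquad\Delta^2(P)\geq(1-\eta)\,V\Big(\frac{1+\eta}2\log\frac1h\Big).
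\]
\end{prop}

\section{Examples}

\noindent Let $\X=\Y=\textrm L^2([0,1])$ and $\lambda_j=\mu_j=\pi^{-2}(j-\frac12)^{-2}$, the eigenvalues of Brownian motion. Then $a=\pi^{-2}$, $\beta=2$, $c_\beta=2$, and
\[
\varepsilon_n\sim\frac{2}{\pi\sqrt{\log n}} .
\]
Knowing the marginals does not improve this constant. It is a worst case over $\mathcal P$: the least favourable distributions that we construct are discrete, and we make no claim of optimality for exactly Gaussian marginals. The estimator of Manfoumbi Djonguet et al. (2022) fluctuates at the scale $n^{-1/2}$ even under $\mathscr H_0$. By Proposition \ref{prop}, for any kernels bounded by $1$, there are distributions in $\mathcal P$ with $\HH=o(n^{-1/2})$ and $\Delta(P)\geq(4-o(1))/(\pi\sqrt{\log n})$. This is twice the boundary, and the test of Section 3 detects such distributions with $n^{1/4+o(1)}$ observations.

If $\lambda$ is as above and $Y$ is smoother, in the sense that $\mu_j=o(j^{-2})$, then
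\[
\varepsilon_n\sim\frac{2}{\pi\sqrt{3\log n}}\qquad\textrm{and}\qquad\varepsilon_n^0\sim\frac1{\pi\sqrt{\log n}} .
\]
Here $n$ observations with known marginals are worth $n^{4/3+o(1)}$ observations with unknown ones. The lower bound on $\varepsilon_n$ is proved with $Y$ confined to a line, and uses no property of $\mu$ other than $\mu_1>0$. Hence the formula for $\varepsilon_n$ in Corollary \ref{cor}(ii) holds for every nonzero $\mu$ with $\mu_j=o(\lambda_j)$, and in particular for testing independence between a curve and a real variable.

If $\lambda_j=\mu_j=e^{-aj}$, then (\ref{water}) gives $\log D_\lambda(r)\sim-2\sqrt{ar}$, and Theorem \ref{thm2} yields $\varepsilon_n=\exp\big(-(1+o(1))\sqrt{a\log n}\big)$. All these statements are asymptotic in $\log n$. The test is designed to attain the boundary, and we do not propose it for small samples.

\section{Proofs}

\noindent The letter $C$ denotes constants that depend neither on $n$ nor on $P$, and $n$ is assumed large enough.

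\subsection{Technical lemmas}

\noindent The first lemma shows that $\mathcal C_r$ approximates $X$ about as well as one can approximate a Gaussian variable with the same covariance. Put $\delta_n=96\,t^{-2}\log n$, which tends to $0$ under $(\mathscr A_3)$.

\begin{lem}\label{quant}
Assume $(\mathscr A_1)$ and $(\mathscr A_3)$, and let $1\leq r\leq2\log n$. With a probability that tends to $1$ uniformly in $r$ and $P$,
\[
\int\min_{c\in\mathcal C_r}\Vert x-c\Vert^2\,dP_X(x)\leq(1+\delta_n)D_X(r)+e^{-t/3}.
\]
\end{lem}

\noindent\textit{Proof.} Condition on the first part of the sample. Let $\Omega=\sum_j\omega_je_j\otimes e_j$ and $f(z)=\Vert z\Vert^2-\langle\Omega z,z\rangle$. We say that $z$ is covered if $\Vert\overline X+z-c\Vert^2\leq(1+\delta_n)(f(z)+e^{-t})$ for some $c\in\mathcal C_r$. If $\widehat\Gamma=0$, every $z$ is covered. Otherwise $r=-\frac12\sum_j\log(1-\omega_j)$, so that $\overline\omega\leq2r$.

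In the latter case, fix $z$ with $\Vert z\Vert^2\leq e^t$, and put $z_j=\langle z,e_j\rangle$ and $v_0=\sum_j\omega_j(1-\omega_j)z_j^2\leq e^t/4$. There is an integer $1\leq k\leq e^{2t}$ such that $v=ke^{-t}$ lies in $[v_0,v_0+e^{-t}]$. Let $Q$ be the distribution of $\sqrt v\,G_1$. Let $Q_z$ be that of
\[
Z=\sum_{j:\,\omega_j>0}(\omega_jz_j+\sigma_j\xi_j)e_j,\qquad\sigma_j^2=v\omega_j/\overline\omega,
\]
where the $\xi_j$ are independent standard normal variables. Since $(1-\omega_j)^2=1-\omega_j-\omega_j(1-\omega_j)$,
\[
\E\Vert z-Z\Vert^2=f(z)-v_0+v\leq f(z)+e^{-t}.
\]
The coordinates of $Q$ have variances $\sigma_j^2/(1-\omega_j)$. Hence, with $b_j=\omega_jz_j/\sigma_j$,
\[
\log\frac{dQ_z}{dQ}(Z)=r+\sum_{j:\,\omega_j>0}\Big(-\frac{\omega_j\xi_j^2}2+(1-\omega_j)b_j\xi_j+\frac{(1-\omega_j)b_j^2}2\Big).
\]
As $\sum_j(1-\omega_j)b_j^2=\overline\omega v_0/v\leq\overline\omega$, this variable has mean at most $r$ and variance at most $3\overline\omega/2\leq6\log n$. By Chebyshev's inequality, it exceeds $r+t/2$ with probability at most $\delta_n/4$. Let $B$ be the closed ball with center $z$ and squared radius $(1+\delta_n)(f(z)+e^{-t})$. Markov's inequality gives $Q_z(B)\geq\delta_n/2$, and therefore $Q(B)\geq\frac14\delta_ne^{-r-t/2}$. The probability that $z$ is not covered is thus at most $\exp(-\frac14\delta_ne^{t/2})\leq e^{-t}$.

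Since $\overline X\in\mathcal C_r$, the squared distance from $\overline X+z$ to $\mathcal C_r$ never exceeds $\Vert z\Vert^2$, and $\Vert z\Vert^2\leq e^{-t}\Vert z\Vert^4$ when $\Vert z\Vert^2>e^t$. The contribution to the integral of the points $x$ for which $x-\overline X$ is not covered therefore has unconditional expectation at most $e^{-t}\E(\Vert X-\overline X\Vert^2+\Vert X-\overline X\Vert^4)\leq Ce^{-t}$. It is smaller than $e^{-t/2}$ with probability at least $1-Ce^{-t/2}$.

It remains to integrate $f$. Let $\Gamma$ be the covariance operator of $X$, and $\zeta$ the operator norm of $\widehat\Gamma-\Gamma$. The number $\textrm{tr}(\Omega\widehat\Gamma)$ is the maximum of $\sum_j\widehat\lambda_j(1-e^{-2r_j})$ under the constraints in (\ref{D}). The ordered eigenvalues of $\widehat\Gamma$ and $\Gamma$ differ by at most $\zeta$, and $\sum_j(1-e^{-2r_j})\leq2r$. Hence $\textrm{tr}(\Omega\widehat\Gamma)\geq\textrm{tr}\,\Gamma-D_X(r)-2r\zeta$, and
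\[
\int f(x-\overline X)\,dP_X(x)\leq\textrm{tr}\,\Gamma-\textrm{tr}(\Omega\Gamma)+\Vert\overline X-\E X\Vert^2\leq D_X(r)+4r\zeta+\Vert\overline X-\E X\Vert^2 .
\]
By $(\mathscr A_1)$, the sum of the last two terms has expectation at most $Cn^{-1/2}\log n$. As $t=o(\log n)$, it is smaller than $e^{-t/2}$ with probability tending to $1$, and the lemma follows.

\bigskip

\noindent The other lemmas serve for the lower bounds. The next one shows that a product distribution cannot stay close to a well spread set of atoms.

\begin{lem}\label{prod}
Let $S=\{(x_i,y_i)\}_{i\in I}$ be a finite set of distinct atoms of $P$, each of mass at most $1/M$. Suppose that each closed ball of squared radius $u$ contains $x_i$ for at most $k_1$ indices $i$, and that each closed ball of squared radius $v$ contains $y_i$ for at most $k_2$ indices $i$. If $(X,Y)$ has distribution $P$ and $X'$ is independent of $Y'$, then
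\[
\PP\big((X,Y)\in S,\ \Vert X-X'\Vert^2\leq u,\ \Vert Y-Y'\Vert^2\leq v\big)\leq\sqrt{k_1k_2/M}.
\]
\end{lem}

\noindent\textit{Proof.} Put $a_i=\PP(\Vert x_i-X'\Vert^2\leq u)$ and $b_i=\PP(\Vert y_i-Y'\Vert^2\leq v)$. Then $\sum_ia_i\leq k_1$ and $\sum_ib_i\leq k_2$. By independence, the $i$th atom contributes at most $\min(1/M,a_ib_i)\leq(a_ib_i/M)^{1/2}$ to the probability. We conclude by the Cauchy-Schwarz inequality.

\bigskip

\noindent We now assume $(\mathscr A_2)$ and construct such atoms at random. Fix $\eta\in(0,1/4]$ with $1/\eta$ an integer, and let the integer $M$ tend to infinity. Put $d=\lfloor M^{1/8}\rfloor$, and fix $j_0\geq1$ such that $\sum_{j>j_0}\lambda_j$ and $\sum_{j>j_0}\mu_j$ are at most $\sqrt\kappa/2$. Let $\lambda_j'=(1-\eta)\lambda_j$ for $j_0<j\leq d$, and $\lambda'_j=0$ otherwise. Let $\gamma_X$ be the centered Gaussian distribution with covariance $\textrm{diag}(\lambda')$ in a fixed orthonormal basis of $\X$. We define $\mu'$ and $\gamma_Y$ similarly; what follows for $\gamma_X$ also holds for $\gamma_Y$.

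Giving the rate $j_0^{-1}\eta\log M$ to each of the first $j_0$ coordinates in (\ref{D}), we get
\[
D_\lambda(r+\eta\log M)\leq(1-\eta)^{-1}D_{\lambda'}(r)+j_0\lambda_1M^{-2\eta/j_0}+\sum_{j>d}\lambda_j .
\]
The last two terms are bounded by a negative power of $M$. So (\ref{slow}) implies that, for large $M$,
\begin{equation}\label{trunc}
D_{\lambda'}(r)\geq(1-2\eta)\,D_\lambda(r+\eta\log M)\qquad\textrm{for all }r\in[0,2\log M].
\end{equation}
Moreover, if $x_1,\dots,x_N$ are i.i.d. from $\gamma_X$ with $N\geq\sqrt M$, then, with probability tending to $1$,
\begin{equation}\label{class}
\frac1N\sum_{i=1}^Nx_i\otimes x_i\preceq\textrm{diag}(\lambda)\qquad\textrm{and}\qquad\frac1N\sum_{i=1}^N\Vert x_i\Vert^4\leq\kappa .
\end{equation}
Indeed, the empirical second moment matrix of the standardized coordinates is at expected squared Frobenius distance at most $d(d+1)/N\rightarrow0$ from the identity. Also, $\Vert x_i\Vert^4$ has mean at most $3\kappa/4$ and bounded variance. Since a covariance operator is dominated by the second moment operator, any mixture of empirical distributions satisfying (\ref{class}) is allowed as a first marginal in $\mathcal P$.

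\begin{lem}\label{count}
There exists an integer $k_0$, depending only on $\eta$, with the following property. Let $r=r_M\rightarrow+\infty$, and let $x_1,\dots,x_M$ be i.i.d. from $\gamma_X$. There are Borel sets $T=T_M$ with $\gamma_X(T)\rightarrow1$ such that, with probability tending to $1$, every closed ball of squared radius $(1-2\eta)D_{\lambda'}(r)$ contains at most $k_0+3Me^{-(1-\eta)r}$ of those $x_i$ that lie in $T$.
\end{lem}

\noindent\textit{Proof.} Let $\theta$ be the water level of $\lambda'$ at rate $r$. Put $\tau_j=\min(1,\lambda_j'/\theta)$ and $\nu=\sum_j\tau_j=D_{\lambda'}(r)/\theta$. Since $r\rightarrow+\infty$, we have $\theta\rightarrow0$; as $d\rightarrow+\infty$, this gives $\nu\rightarrow+\infty$. Denoting by $x^{(j)}$ the coordinates of $x$, let
\[
g(x)=\sum_j\frac{(x^{(j)})^2}{\max(\lambda_j',\theta)},\qquad T=\{x:\vert g(x)-\nu\vert\leq\eta\nu\}.
\]
Under $\gamma_X$, the quadratic form $g$ has mean $\nu$ and variance at most $2\nu$, so $\gamma_X(T)\rightarrow1$.

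For $k\geq2$, let $E_k$ be the event that $x_1,\dots,x_k$ lie in $T$ and in a common ball of squared radius $(1-2\eta)\theta\nu$. Apply to $(x_1,\dots,x_k)$ an orthogonal $k\times k$ matrix whose first row is constant. This gives i.i.d. vectors $z_1,\dots,z_k$ with distribution $\gamma_X$, such that
\[
\sum_{i=1}^kg(z_i)=\sum_{i=1}^kg(x_i),\qquad\sum_{i=2}^k\Vert z_i\Vert^2=\min_{c\in\X}\sum_{i=1}^k\Vert x_i-c\Vert^2 .
\]
On $E_k$, the first quantity lies in $[(1-\eta)k\nu,2k\nu]$ and the second is at most $(1-2\eta)k\theta\nu$. Hence, on $E_k$,
\[
F:=\frac12\Big(1-\frac1k\Big)g(z_1)+\frac12\sum_{i=2}^k\Big(g(z_i)-\frac{\Vert z_i\Vert^2}\theta\Big)\geq\Big(\frac{\eta k}2-1\Big)\nu .
\]
Gaussian integration and the inequality $1-\tau+\tau/k\geq k^{-\tau}$, valid for $\tau\in[0,1]$, give
\[
\E e^F=\prod_j\Big(1-\tau_j+\frac{\tau_j}k\Big)^{-1/2}\prod_{j:\,\lambda_j'>\theta}\Big(\frac\theta{\lambda_j'}\Big)^{(k-1)/2}\leq k^{\nu/2}e^{-(k-1)r}.
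\]
Choose $k_0\geq2/\eta$ such that $\eta k\geq2+\log k$ for all $k\geq k_0$. By Markov's inequality, $\PP(E_k)\leq e^{-(k-1)r}$ for $k\geq k_0$. Now take $k=\max(k_0,\lceil3Me^{-(1-\eta)r}\rceil)$. The probability that some $k$ of the $M$ points lie in $T$ and in a common ball is at most
\[
\binom Mke^{-(k-1)r}\leq e^r\Big(\frac{eMe^{-r}}k\Big)^k\leq e^{r-k\eta r}\leq e^{-r},
\]
which proves the lemma.

\begin{lem}\label{far}
Let $P_M$ be the uniform distribution on $M$ i.i.d. points $(x_i,y_i)$ drawn from $\gamma_X\times\gamma_Y$. With probability tending to $1$ as $M\rightarrow+\infty$, one has $P_M\in\mathcal P$ and
\[
\Delta^2(P_M)\geq(1-2\eta)^4\,V\Big(\frac{1+4\eta}2\log M\Big).
\]
\end{lem}

\noindent\textit{Proof.} The first assertion follows from (\ref{class}). Put $R=(1+2\eta)\log M$, and let $V'$ be the minimum of $D_{\lambda'}(r)+D_{\mu'}(s)$ over $r+s\leq R$. Then $V'\rightarrow0$, and (\ref{trunc}) gives
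\begin{equation}\label{Vprime}
V'\geq(1-2\eta)\,V\big(\tfrac12(1+4\eta)\log M\big).
\end{equation}
For $l=1,\dots,\eta^{-1}-1$ and large $M$, define $r_l$ and $s_l$ by
\[
D_{\lambda'}(r_l)=l\eta V',\qquad D_{\mu'}(s_l)=(1-l\eta)V'.
\]
Strict monotonicity and the definition of $V'$ imply $r_l+s_l\geq R$. Since $D_{\lambda'}(r)\geq(1-\eta)\lambda_{j_0+1}e^{-2r}$, we have $r_l\rightarrow+\infty$, and likewise $s_l\rightarrow+\infty$.

Apply Lemma \ref{count} to the $x_i$ at each rate $r_l$ and to the $y_i$ at each rate $s_l$. Let $S$ be the set of atoms whose components lie in all the corresponding sets $T$; then $P_M(S)\rightarrow1$ in probability. On an event of probability tending to $1$, the conclusions of Lemma \ref{count} hold for all $l$. On this event, consider any $(X,Y,X',Y')$ as in the definition of $\Delta(P_M)$. By Lemma \ref{prod}, the probability that $(X,Y)\in S$ and
\begin{equation}\label{rect}
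\Vert X-X'\Vert^2\leq(1-2\eta)\,l\eta V',\qquad\Vert Y-Y'\Vert^2\leq(1-2\eta)(1-l\eta)V'
\end{equation}
is at most the square root of
\[
\frac{k_0^2}M+3k_0\big(e^{-(1-\eta)r_l}+e^{-(1-\eta)s_l}\big)+9Me^{-(1-\eta)R}.
\]
This tends to $0$ because $(1-\eta)(1+2\eta)>1$. If $u,v\geq0$ and $u+v\leq1-2\eta$, then $l=\lfloor u/\eta\rfloor+1$ satisfies $l\leq\eta^{-1}-1$, $u\leq l\eta$ and $v\leq1-l\eta$. Hence the inequality $\Vert X-X'\Vert^2+\Vert Y-Y'\Vert^2\leq(1-2\eta)^2V'$ implies (\ref{rect}) for some $l$. Its probability is therefore at most $1-P_M(S)+o(1)$, uniformly in $(X,Y,X',Y')$. So $\Delta^2(P_M)\geq(1-2\eta)^3V'$ with probability tending to $1$, and (\ref{Vprime}) completes the proof.

\subsection{Proof of Theorem \ref{thm1}}

\noindent Fix $(r,s)\in\mathcal R_n$. Let $p_i$, $q_j$ and $p_{ij}$ be the probabilities of the cells of $K_r$, of those of $L_s$, and of their products. The HSIC for these kernels is
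\[
\HH=\sum_{i,j}w_iw_j'(p_{ij}-p_iq_j)^2 .
\]
We first bound the variance of its estimator. Since $N_1\leq e^{r+4t}$ and $N_2\leq e^{s+4t}$, the definition of $\mathcal R_n$ gives $N_1N_2\max(N_1,N_2)\leq n^3e^{-6t}$. Consequently
\begin{equation}\label{sizes}
N_1N_2\leq n^2e^{-4t},\qquad N_1N_2\Big(1+\frac{N_1}n\Big)\Big(1+\frac{N_2}n\Big)\leq4n^2e^{-4t}.
\end{equation}
Put $A_X=\sum_iw_i^2p_i^2$ and $A_Y=\sum_j(w_j')^2q_j^2$. Given the cells, $B_i=m\widehat p_i$ is binomial with parameters $m$ and $p_i$, and
\[
w_i^2\leq N_1^2\,\mathbf 1_{\{B_i=0\}}+\frac{6m^2}{(B_i+1)(B_i+2)} .
\]
We have $p_i(1-p_i)^m\leq1/m$ and $m^2p_i^2\,\E[(B_i+1)^{-1}(B_i+2)^{-1}]\leq1$. So the conditional mean of $A_X$ is at most $N_1^2/m+6N_1\leq6N_1(1+N_1/n)$, and similarly for $A_Y$. By Markov's inequality and (\ref{sizes}), with probability at least $1-2e^{-t/2}$,
\begin{equation}\label{flat}
A_XA_Y\leq Cn^2e^{-3t}.
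\end{equation}
Now condition on kernels satisfying (\ref{flat}). For $(x,y)$ in the cell $(i,j)$, let $\phi(x,y)$ be $(w_iw_j')^{1/2}$ times the basis vector of index $(i,j)$ in $\mathbb R^{N_1N_2}$. For two independent observations $(X,Y)$ and $(\widetilde X,\widetilde Y)$, put $\xi=\phi(X,Y)-\phi(X,\widetilde Y)$. Then $\Vert\E\xi\Vert^2=\HH$, and the covariance matrix $\Sigma$ of $\xi$ is dominated by the diagonal matrix with entries $2w_iw_j'(p_{ij}+p_iq_j)$. Writing $p_{ij}+p_iq_j=2p_iq_j+(p_{ij}-p_iq_j)$ and using $w_iw_j'\leq N_1N_2$, we obtain
\[
\Vert\Sigma\Vert_{\HS}\leq4\sqrt{A_XA_Y}+2\sqrt{N_1N_2\HH}\leq Cne^{-3t/2}\big(1+\sqrt{\HH}\,\big).
\]
From the third part of the sample, form two independent averages of $m'=\lfloor m/4\rfloor$ independent copies of $\xi$. Their inner product has mean $\HH$ and variance $2\langle\Sigma\,\E\xi,\E\xi\rangle/m'+\Vert\Sigma\Vert_{\HS}^2/m'^2$. Averaging it over all orderings of the third part gives exactly $\widehat\HH_{r,s}$, and does not increase the variance. Therefore
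\begin{equation}\label{var}
\E\widehat\HH_{r,s}=\HH,\qquad Var\big(\widehat\HH_{r,s}\big)\leq2\HH\sigma+\sigma^2,\qquad\textrm{where }\sigma=Ce^{-3t/2}\big(1+\sqrt{\HH}\,\big).
\end{equation}

Under $\mathscr H_0$ we have $\HH=0$. By Chebyshev's inequality, the unconditional probability that $\widehat\HH_{r,s}>e^{-t}$ is at most $2e^{-t/2}+Ce^{-t}$. Since $\mathcal R_n$ has at most $4(\log n)^2$ elements, $(\mathscr A_3)$ gives the first assertion. No moment condition has been used.

For the second assertion, let $(r,s)$ attain the minimum in (\ref{sep}), and denote this minimum by $D^\ast$. Given the kernels, let $\tau=\frac12\sum_{i,j}\vert p_{ij}-p_iq_j\vert$. Since $\sum_iw_i^{-1}=\sum_j(w_j')^{-1}=2$, the Cauchy-Schwarz inequality gives $\tau^2\leq\HH$. Let $X^\circ$ be the conditional mean of $X$ given its cell, and $Y^\circ$ that of $Y$ given its cell. By Lemma \ref{quant} and the least squares property of conditional means, with probability tending to $1$,
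\[
\E\big(\Vert X-X^\circ\Vert^2+\Vert Y-Y^\circ\Vert^2\big)\leq(1+\delta_n)D^\ast+2e^{-t/3}.
\]
By maximal coupling, there are independent $X'$ and $Y'$, distributed as $X^\circ$ and $Y^\circ$, such that $(X',Y')\neq(X^\circ,Y^\circ)$ with probability at most $\tau$. These four variables have fourth moments at most $\kappa$, so that $\E(\Vert X^\circ-X'\Vert^2+\Vert Y^\circ-Y'\Vert^2)\leq8\sqrt{\kappa\tau}$. It follows that
\[
\Delta^2(P)\leq\Big(1+\frac\eta2\Big)\Big((1+\delta_n)D^\ast+2e^{-t/3}\Big)+8\sqrt\kappa\Big(1+\frac2\eta\Big)\HH^{1/4}.
\]
For large $n$, this inequality and (\ref{sep}) force $\HH>2e^{-t}$. Then $\sigma/\HH\leq Ce^{-t/2}$, and (\ref{var}) bounds the conditional probability that $\widehat\HH_{r,s}\leq e^{-t}$ by $4(2\sigma/\HH+\sigma^2/\HH^2)\leq Ce^{-t/2}$. All these bounds are uniform in $P$, and the theorem is proved.

\subsection{Proof of Theorem \ref{thm2}}

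\noindent\textit{Upper bounds.} For $P\in\mathcal P$ we have $D_X\leq D_\lambda$ and $D_Y\leq D_\mu$. If $(r,s)$ attains $\overline U((1-\eta)\log n)$, then $(\lfloor r\rfloor+1,\lfloor s\rfloor+1)\in\mathcal R_n$ for large $n$. By (\ref{slow}) and $(\mathscr A_3)$, $e^{-t/5}=o(D_\lambda(2\log n))$. So Theorem \ref{thm1}, applied with $\eta/2$, gives the upper bound in (\ref{unknown}).

When the marginals are known, we replace the frequencies by the true probabilities in the weights (\ref{kernel}) of both kernels, and we define $\mathcal R_n$ by $r+s\leq2\log n-12t$. Then $A_X\leq N_1$, $A_Y\leq N_2$ and $N_1N_2\leq n^2e^{-4t}$, so that (\ref{flat}) always holds. The rest of the proof of Theorem \ref{thm1} is unchanged, and gives the upper bound in (\ref{known}).

For the lower bounds, the functions involved are nonincreasing and $\eta$ is arbitrary. It therefore suffices to prove them with $\eta$ replaced by a fixed multiple of $\eta$, for $\eta$ as in Section 5.1.

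\medskip

\noindent\textit{Lower bound in (\ref{known}).} Take $M=\lceil n^2\log n\rceil$ and points $(x_i,y_i)$ as in Lemma \ref{far}. Let $\pi$ be an independent uniform permutation of $\{1,\dots,M\}$, and $P_\pi$ the uniform distribution on the points $(x_i,y_{\pi(i)})$. It has the same law as $P_M$, and its marginals do not depend on $\pi$. Put $\varepsilon^2=(1-2\eta)^4V((1+5\eta)\log n)$. By Lemma \ref{far} and Fubini's theorem, we can fix distinct points $x_i$ and distinct points $y_i$ such that these marginals are allowed in $\mathcal P$ and $\Delta(P_\pi)\geq\varepsilon$ for a proportion $1-o(1)$ of the permutations.

Compare a sample from the product of the marginals with a sample from $P_\pi$, $\pi$ being random. In both cases, the probability that a value of $X$ or of $Y$ is repeated is at most $n^2/M$. Given that none is repeated, both samples consist of two independent uniform draws without replacement, one from the $x_i$ and one from the $y_i$. Their total variation distance is thus at most $n^2/M\rightarrow0$. Hence $\rho_n^0(\varepsilon)\rightarrow1$, which gives the lower bound in (\ref{known}).

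\medskip

\noindent\textit{Lower bound in (\ref{unknown}).} Since $\varepsilon_n\geq\varepsilon_n^0$, and by symmetry, only the term $D_\lambda(3R/2)$ of $\underline U(R)$ remains to be treated. Take $M=\lceil n^{3/2}\log n\rceil$ and a fixed integer $J\geq2k_0/\eta^2$. Let $\Lambda$ be the uniform distribution on $J$ distinct points of a one-dimensional subspace of $\Y$, whose squared norms are at most $\min(\mu_1,\sqrt\kappa)$. Any distribution on these points is allowed as a second marginal in $\mathcal P$. Draw independently $x_1,\dots,x_{M+n}$ from $\gamma_X$ and $y_1,\dots,y_M$ from $\Lambda$, and put
\begin{align*}
P_0&=\frac{1-\eta}M\sum_{i=1}^M\delta_{x_i}\times\Lambda+\frac\eta n\sum_{i=M+1}^{M+n}\delta_{x_i}\times\Lambda,\\
P_1&=\frac{1-\eta}M\sum_{i=1}^M\delta_{x_i}\times\delta_{y_i}+\frac\eta n\sum_{i=M+1}^{M+n}\delta_{x_i}\times\Lambda,
\end{align*}
where $\delta_x$ is the Dirac mass at $x$. We call the first $M$ indices light and the others heavy. The distribution $P_0$ is a product, and by (\ref{class}) both $P_0$ and $P_1$ belong to $\mathcal P$ with probability tending to $1$.

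We first bound $\Delta(P_1)$ from below. Let $r=(1+2\eta)\log M$ and $u=(1-2\eta)D_{\lambda'}(r)$. Let $S$ be the set of light atoms $(x_i,y_i)$ with $x_i$ in the set $T$ of Lemma \ref{count}; then $P_1(S)\rightarrow1-\eta$ in probability. Since $Me^{-(1-\eta)r}\rightarrow0$, that lemma allows us to take $k_1=k_0$ in Lemma \ref{prod}. Since $u\rightarrow0$, a ball of squared radius $u$ eventually contains at most one of the $J$ points, and the law of large numbers allows us to take $v=u$ and $k_2=2M/J$. Both choices are valid with probability tending to $1$. For any $(X,Y,X',Y')$ as in the definition of $\Delta(P_1)$, we then have
\[
\PP\big(\Vert X-X'\Vert^2+\Vert Y-Y'\Vert^2\leq u\big)\leq1-P_1(S)+\sqrt{2k_0/J}.
\]
With probability tending to $1$ the right-hand side is at most $3\eta$, and (\ref{trunc}) gives
\begin{equation}\label{farone}
\Delta^2(P_1)\geq(1-3\eta)u\geq\varepsilon^2:=(1-3\eta)^3D_\lambda\big(\tfrac32(1+4\eta)\log n\big).
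\end{equation}

Let $\mathbb Q_0$ and $\mathbb Q_1$ be the distributions of a sample of size $n$ from $P_0$ and from $P_1$, averaged over the $x_i$ and the $y_i$. It remains to show that their total variation distance tends to $0$. Generate a sample by first drawing $n$ indices in $\{1,\dots,M+n\}$. Equal indices partition $\{1,\dots,n\}$ into blocks, each light or heavy, and this marked partition has the same distribution in both cases. Given it, the values of $X$ on the blocks are i.i.d. from $\gamma_X$ and independent of the values of $Y$. Under $\mathbb Q_0$ the latter are i.i.d. from $\Lambda$. Under $\mathbb Q_1$ the same is true, except that a single value is drawn for each light block.

Let $E$ be the event that no light block has three or more elements. Its complement has probability at most $n^3/M^2\rightarrow0$. Let $B$ be the number of blocks of size two, and $B_0$ the number of those that are light. Then $\E B_0\leq n^2/M=o(\sqrt n)$. The number of heavy blocks of size two has mean equivalent to $n\eta^2e^{-\eta}/2$. Changing one index changes this number by at most $2$, so its variance is $O(n)$ by the Efron-Stein inequality. Hence $B_0^2/B\rightarrow0$ in probability.

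Condition on $E$, on the unmarked partition and on $B_0$. The probability of a marked partition depends only on the sizes of its light and of its heavy blocks. So the set $I$ of light blocks of size two is uniform among the subsets of $B_0$ of the $B$ blocks of size two. The conditional likelihood ratio of $\mathbb Q_1$ with respect to $\mathbb Q_0$ is the average over $I$ of $\prod_{b\in I}J\,\mathbf 1_{\{Y\textrm{ is constant on }b\}}$. Under $\mathbb Q_0$ these factors are independent, with mean $1$ and second moment $J$. If $I'$ is an independent copy of $I$, the second moment of the likelihood ratio is therefore
\[
\E J^{\vert I\cap I'\vert}=\E\sum_{F\subset I}(J-1)^{\vert F\vert}\mathbf 1_{\{F\subset I'\}}\leq\Big(1+(J-1)\frac{B_0}B\Big)^{B_0}\leq e^{JB_0^2/B}.
\]
The conditional total variation distance is at most $\min\{1,(e^{JB_0^2/B}-1)^{1/2}\}$, which tends to $0$ in probability. Integrating, we find that the distance between $\mathbb Q_0$ and $\mathbb Q_1$ tends to $0$. Together with (\ref{farone}), this gives $\rho_n(\varepsilon)\rightarrow1$ and completes the proof.

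\subsection{Proof of Corollary \ref{cor}}

\noindent As $\theta\rightarrow0$, the number $k$ of indices with $\lambda_j>\theta$ is equivalent to $(a/\theta)^{1/\beta}$. Comparing the sums in (\ref{water}) with integrals gives $r\sim\beta k/2$ and $D_\lambda(r)\sim\beta k\theta/(\beta-1)$. We thus recover the classical formula
\[
D_\lambda(r)\sim a\,c_\beta\,r^{1-\beta}\qquad\textrm{as }r\rightarrow+\infty .
\]
If $\mu_j\sim bj^{-\beta}$, the minimizers defining $V(R)$ tend to infinity with $R$. Minimizing $ar^{1-\beta}+bs^{1-\beta}$ over $r+s\leq2R$ then gives $V(R)\sim(a^{1/\beta}+b^{1/\beta})^\beta c_\beta(2R)^{1-\beta}$. Moreover $\overline U(R)\leq V(3R/4)$, by inclusion of the constraint sets. Letting $\eta\rightarrow0$ in Theorem \ref{thm2} proves (iii). If $a=b$, then $\overline U(R)\leq D_\lambda(R)+D_\mu(R)\sim V(R)$, which proves (i).

If $\mu_j=o(\lambda_j)$, comparison with $\max(\mu_j,bj^{-\beta})$ for arbitrarily small $b$ shows that $D_\mu(s)=o(s^{1-\beta})$. Taking for $s$ an arbitrarily small multiple of $R$, we get $V(R)\sim D_\lambda(2R)$ and $\overline U(R)\sim\underline U(R)\sim D_\lambda(3R/2)$. Then (ii) follows from Theorem \ref{thm2}.

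\subsection{Proof of Proposition \ref{prop}}

\noindent Take $M=\lceil2/h\rceil$ and $P_M$ as in Lemma \ref{far}. Let $\mathbf K$ and $\mathbf L$ be the Gram matrices of the $x_i$ and of the $y_i$, and let $\mathbf C$ be the orthogonal projector of $\mathbb R^M$ onto the vectors with zero sum. The HSIC of $P_M$ is $\HH=M^{-2}\textrm{tr}(\mathbf{CKC}\,\mathbf{CLC})$. We have $\E(\mathbf{CKC})=c_K\mathbf C$, where $c_K=\E K(x_1,x_1)-\E K(x_1,x_2)\in[0,1]$, and similarly for $\mathbf L$. Since the two matrices are independent,
\[
\E\HH=c_Kc_L\frac{M-1}{M^2}\leq\frac h2 .
\]
So $\HH\leq h$ with probability at least $1/2$. The event in Lemma \ref{far} does not involve the kernels, and has probability larger than $1/2$ when $h$ is small enough. The two events therefore intersect. Since the parameter $\eta$ of Lemma \ref{far} can be taken arbitrarily small and $\log M\sim\log(1/h)$, the proposition follows.

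\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Albert, M., Laurent, B., Marrel, A., Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \textit{Ann. Statist.} 50, 858--879.
\item Batu, T., Fischer, E., Fortnow, L., Kumar, R., Rubinfeld, R., White, P. (2001). Testing random variables for independence and identity. \textit{Proc. 42nd IEEE FOCS}, 442--451.
\item Berrett, T.B., Kontoyiannis, I., Samworth, R.J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \textit{Ann. Statist.} 49, 2457--2490.
\item Catalano, M., Lavenant, H. (2025). Measures of dependence based on Wasserstein distances. arXiv:2510.06034.
\item Diakonikolas, I., Kane, D.M. (2016). A new approach for testing properties of discrete distributions. \textit{Proc. 57th IEEE FOCS}, 685--694.
\item Do Ba, K., Nguyen, H.L., Nguyen, H.N., Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. \textit{Theory Comput. Syst.} 48, 428--442.
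\item Gretton, A., Bousquet, O., Smola, A., Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. \textit{Algorithmic Learning Theory}, Springer, 63--77.
\item Kolmogorov, A.N. (1956). On the Shannon theory of information transmission in the case of continuous signals. \textit{IRE Trans. Inform. Theory} 2, 102--108.
\item Kostina, V., Verd\'u, S. (2012). Fixed-length lossy compression in the finite blocklength regime. \textit{IEEE Trans. Inform. Theory} 58, 3309--3338.
\item Lai, T., Zhang, Z., Wang, Y., Kong, L. (2021). Testing independence of functional variables by angle covariance. \textit{J. Multivariate Anal.} 182, 104711.
\item Lapidoth, A. (1997). On the role of mismatch in rate distortion theory. \textit{IEEE Trans. Inform. Theory} 43, 38--47.
\item Laumann, F., Liu, Z., Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.
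\item Lee, B., Kim, I., Park, C. (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.
\item Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \textit{Bernoulli} 26, 767--798.
\item Luschgy, H., Pag\`es, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. \textit{Ann. Probab.} 32, 1574--1599.
\item Manfoumbi Djonguet, T.K., Mbina Mbina, A., Nkiet, G.M. (2022). Testing independence of functional variables by an Hilbert-Schmidt independence criterion estimator. arXiv preprint.
\item Mordant, G., Segers, J. (2022). Measuring dependence between random vectors via optimal transport. \textit{J. Multivariate Anal.} 189, 104912.
\item Sakrison, D.J. (1968). A geometric treatment of the source encoding of a Gaussian random variable. \textit{IEEE Trans. Inform. Theory} 14, 481--486.
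\item Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. \textit{J. Mach. Learn. Res.} 24; arXiv:2212.09108.
\item Song, L., Smola, A., Gretton, A., Bedo, J., Borgwardt, K. (2012). Feature selection via dependence maximization. \textit{J. Mach. Learn. Res.} 13, 1393--1434.
\item Valiant, P. (2011). Testing symmetric properties of distributions. \textit{SIAM J. Comput.} 40, 1927--1968.
\item Wynne, G., Duncan, A.B. (2022). A kernel two-sample test for functional data. \textit{J. Mach. Learn. Res.} 23(73), 1--51.
\item Ziegel, J., Ginsbourger, D., D\"umbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \textit{Bernoulli} 30; arXiv:2206.07588.
\end{description}}

\end{document}
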